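# ONE GENERALISED MOMENT IDENTIFIES THE DYNAMICS: SHARP RATES FOR TRAJECTORY INFERENCE FROM AGGREGATE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aggregate measurements report only population averages, and it is unclear how much they reveal about individual motion. We study this question for smooth dynamics on the $d$-dimensional torus. The initial density is known and has fine-scale texture, as a typical draw from a Gaussian-process prior does. We prove that the time course of a single generic scalar moment determines the entire path law, with no parametric or gradient assumption. This holds for flows of time-dependent velocity fields, with Hölder stability, and for diffusions with autonomous drift. For diffusions with drift in an $H^s$ ball, we also find the minimax rate. With $m$ moments measured at $K$ times to precision $\varepsilon$, and $m$ at most a small power of $1/\varepsilon$, the optimal path-law error is of order

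$$\big(m\min\{K,\log^2(1/\varepsilon)\}\big)^{-s/d}.$$

An explicit schedule and a linear, simulation-free estimator attain this rate. The lower bound covers every initial law and all bounded observation functions. For $d\ge2$, it persists when the terminal snapshot is known exactly.

## 1 INTRODUCTION

Cells and airborne particles can rarely be followed one at a time. Their dynamics must be inferred from measurements of the population, and the most detailed of these, full snapshots, are expensive. Even a complete sequence of snapshots can leave the dynamics undetermined (Weinreb et al., 2018). Identifiability theorems therefore assume a gradient drift (Lavenant et al., 2024; Guan et al., 2025) or a generic initial population (Yu and Li, 2026). These theorems take full distributions as data.

Generalized Moment-Informed Flow Matching (GMI-FM; Anonymous, 2026) uses cheaper information. Between two snapshots, it constrains generalised moments $\mathbb E[f(X_t)]$, such as bulk fluorescence or light scattering. Its authors observe improved reconstructions. They also point out that matching these moments carries no guarantee about the distance to the true path law or about individual trajectories.

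We ask when such a guarantee exists, and how much an aggregate measurement is then worth. A count of variables is discouraging. A moment curve is one function of time, whereas a velocity field consists of $d$ functions of $d+1$ variables. This count fails when the initial population has fine-scale texture. Smooth dynamics carry the texture along, and an observation function with its own fine structure converts that motion into fluctuations of the aggregate signal. Under a flow the texture persists. Under a diffusion it fades one frequency band after another, and each band acts as a new random projection of the drift.

Our contributions are as follows:

1. For flows, one generic scalar moment determines every sufficiently smooth time-dependent velocity field, and hence every trajectory, with Hölder stability (Theorem 1).
2. For diffusions, one generic scalar moment determines every sufficiently smooth autonomous drift, including its rotational part (Corollary 1).
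3. For diffusions, we give matching upper and lower bounds in the number of moments, the number of times, the precision and the first observation time (Theorems 2 and 3). A fixed set of aggregate assays needs stretched-exponential precision to match a few snapshots (Proposition 2).

## 2 Preliminaries and Setting

**Function spaces.** We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalised Lebesgue measure. Let $\langle k\rangle=\max(1,|k|)$, let $\Lambda$ be the corresponding Fourier multiplier, and write $\|u\|_\gamma=\|\Lambda^\gamma u\|_{L^2}$ for the $H^\gamma$ norm. The real trigonometric vector fields with frequencies $\langle k\rangle\le L$ form a space $E_L$, with orthogonal projection $\Pi_L$. Constants $c,C>0$ may change between lines.

**Flows.** A velocity field $v$ generates the flow $\Phi^v_t$ of $\dot X_t=v(t,X_t)$. We consider the class

$$\mathcal V=\{v:\|v\|_{C^s([0,1]\times\mathbb T^d)}\le R\}.$$

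The moment curve is $a^v(t)=\int f(\Phi^v_t)\,p_0$. We write $\|\Phi^v-\Phi^{v'}\|_\infty$ for the largest distance between $\Phi^v_t(x)$ and $\Phi^{v'}_t(x)$ over all $(t,x)$.

**Diffusions.** For $b\in\mathcal B=\{b:\|b\|_s\le R\}$, with $s>d/2$, let $P^b$ be the law on $[0,1]$ of

$$dX_t=b(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim p_0.$$

Its marginals are $p^b_t$, and its moment curves are $a_i^b(t)=\int f_i\,p^b_t$. Girsanov's theorem gives

$$\mathrm{KL}(P^b\|P^{b'})=\frac14\int_0^1\!\!\int|b-b'|^2p_t^b\,dx\,dt\ \asymp\ \|b-b'\|_0^2. \tag{1}$$

The comparison follows from the two-sided Gaussian bounds for diffusions with bounded drift (Aronson, 1968). Its lower bound holds for every $p_0$, and its upper bound for bounded $p_0$.

**Generic observation functions.** A *Gaussian field of order* $\gamma>d/2$ is $\Lambda^{-\gamma}\xi$, where $\xi$ is real white noise. This Matérn-type field has Cameron–Martin space $H^\gamma$, and its paths lie in $C^\rho$ for all $\rho<\gamma-d/2$. Our upper bounds use observation functions of order $\beta>d/2$. They are drawn once, are known, and do not change with time. Throughout, $\gamma_0=\frac12\min\{1,\beta-d/2\}$.

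The proofs allow any nonzero amplitude for the fields. By the Cameron–Martin theorem, the almost-sure statements therefore also hold for arbitrarily small perturbations of this kind of any smooth function. Related work is discussed in Appendix B.

## 3 What Generalised Moments Determine

### 3.1 Textured initial populations

Some condition on $p_0$ is necessary. If $p_0$ is smooth and positive and $w$ is divergence-free, then the flow of $w/p_0$ and the diffusion with drift $\nabla\log p_0+w/p_0$ both leave $p_0$ unchanged. No population measurement can then detect $w$. We ask instead that every smooth displacement of $p_0$ be visible at high frequencies.

**Definition 1 (Rough density).** Let $r>0$. A bounded density $p_0$ is *$r$-rough* if there are $A,C>0$, $\kappa\in(0,1/4]$ and a quadratic form $\mathcal Q(w)\asymp\|w\|_0^2$ such that

$$\Big|\sum_{|k|^2\le\lambda}|k|^{2r}\,\big|\widehat{\nabla\!\cdot(wp_0)}(k)\big|^2-\lambda\,\mathcal Q(w)\Big|\le C\lambda^{1-\kappa}\|w\|_A^2 \tag{2}$$

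for all smooth real vector fields $w$ and all $\lambda\ge1$.

Taking $w$ constant shows that $p_0\in H^\rho$ for every $\rho<r$. Since $r$ may be large, a rough density can have any finite number of derivatives. The condition holds under a standard nonparametric prior for densities (van der Vaart and van Zanten, 2008).

**Proposition 1 (Gaussian-process densities are rough).** *If $W$ is a Gaussian field of order $r+d/2$, then $p_0=e^W/\int e^W$ is almost surely $r$-rough.*

The proof is given in Appendix G.

### 3.2 Flows

**Theorem 1 (One moment determines a flow).** *Let $f$ and $W$ be independent Gaussian fields of orders $\beta$ and $r+d/2$, and let $p_0\propto e^W$. Put $A_0=4(\beta+2r+d)+1$, and let $s>(d+1)A_0/\gamma_0$ be an integer. Almost surely, for every $R$ there is $C<\infty$ such that*

$$\|\Phi^v-\Phi^{v'}\|_\infty\le C\Big(\max_{1\le j\le K}|a^v(j/K)-a^{v'}(j/K)|+K^{-\gamma_0}\Big)^{1/A_0} \tag{3}$$

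*for all $v,v'\in\mathcal V$ and $K\ge1$. In particular, $v\mapsto a^v$ is injective on $C^s$.*

One draw of $(f,p_0)$ works for all velocity fields at once. Thus any field in $\mathcal V$ whose rollouts meet the moment constraints has nearly the correct trajectories, whichever coupling or path prior produced it. The proof is given in Appendix C.

### 3.3 Diffusions

With diffusion, arbitrary time dependence cannot be identified. Indeed, let $w$ be divergence-free and let $\chi$ be supported away from $t=0$. The smooth drift $\chi(t)w/p^0_t$ then produces the same marginals as $b=0$. We therefore consider autonomous drifts.

Suppose that $m$ moments are observed to precision $\varepsilon\in(0,1/e]$ on a schedule $\mathcal T\subset[\tau,1]$ of at most $K$ times, where $\tau\in[0,1/e]$. We allow $K=\infty$, which includes continuous observation.

**Definition 2 (Residual ambiguity).** Set

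$$\mathrm{Amb}=\sup\Big\{\mathrm{KL}(P^b\|P^{b'})^{1/2}:\ b,b'\in\mathcal B,\ \ |a_i^b(t)-a_i^{b'}(t)|\le\varepsilon\ \text{ for } i\le m,\ t\in\mathcal T\Big\}.$$

Let $\mathrm{Amb}_1\le\mathrm{Amb}$ be the same supremum under the further constraint $p_1^b=p_1^{b'}$.

Thus $\mathrm{Amb}_1$ is the worst-case diameter, within our model, of the admissible set used by GMI-FM. For bounded $p_0$, (1) shows that both quantities are comparable to the corresponding minimax errors under measurement errors of size $\varepsilon/2$. They are governed by the effective number of measurements

$$\boxed{N=m\,\min\Big\{K,\ \log\frac1\varepsilon\,\log\frac1{\tau_\varepsilon}\Big\},\qquad\tau_\varepsilon=\max\{\tau,\varepsilon\}.} \tag{4}$$

Constants below do not depend on $m,K,\tau,\varepsilon$ or the observation functions.

**Theorem 2 (Attainable accuracy).** *Let $p_0$ be $r$-rough, let $f_1,\dots,f_m$ be independent Gaussian fields of order $\beta$, and let $s>d/2+\max\{r,\beta\}$. There are $K_0,c_0>0$ with the following property. If $K\ge K_0$ and $N\le\tau_\varepsilon^{-c_0}$, there is a deterministic schedule of at most $K$ times in $[\tau,1)$ for which*

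$$\mathrm{Amb}\le CN^{-s/d}$$

*with probability at least $1-Ce^{-cN}$. A linear least-squares estimator attains this rate.*

**Theorem 3 (Universal limit).** *Let $p_0$ be any probability measure and let $s>d/2$. For all measurable $f_i$ with $|f_i|\le1/\varepsilon$, and every schedule of at most $K$ times in $[\tau,1]$,*

$$\mathrm{Amb}\ge cN^{-s/d}.$$

*If $d\ge2$, the same bound holds for $\mathrm{Amb}_1$.*

The proofs are given in Appendices E and F. The fields in Theorem 2 satisfy $\max_i\|f_i\|_\infty\le1/\varepsilon$ except with probability $Cme^{-c/\varepsilon^2}$. Hence the two bounds match, and random observation functions are optimal up to constants.

Table 1: Minimax path-law error under the assumptions of Theorem 2.

| Limiting resource | Regime | Error |
|---|---|---|
| Number of times | $K\le\log(1/\varepsilon)\log(1/\tau_\varepsilon)$ | $(mK)^{-s/d}$ |
| Precision | $K=\infty$, $\tau\le\varepsilon$ | $(m\log^2(1/\varepsilon))^{-s/d}$ |
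| Precision and delay | $K=\infty$, $\tau>\varepsilon$ | $(m\log(1/\varepsilon)\log(1/\tau))^{-s/d}$ |

Until saturation, repeating an assay at a new time is as useful as adding a new assay. The schedule in Theorem 2 is a union of short arithmetic progressions whose steps shrink geometrically, and it reaches saturation with $O(\log^2(1/\varepsilon))$ times. A uniform grid has $\tau=1/K$, so by Theorem 3 it needs $K\ge\varepsilon^{-c}$ to reach the same rate.

**Corollary 1 (One moment determines a diffusion).** *Let $p_0$ be $r$-rough and let $s>d/2+\max\{r,\beta\}$. Almost every Gaussian field $f$ of order $\beta$ has the following property. If $b,b'\in H^s$ and $a^b=a^{b'}$ on a set of times with an accumulation point in $(0,1]$, then $b=b'$.*

### 3.4 Comparison with snapshots

**Proposition 2 (Snapshots give polynomial rates).** *Let $p_0$ and $s$ be as in Theorem 2. There is $\theta>0$ such that*

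$$\|b-b'\|_0\le C\sup_{t\le1}W_2(p^b_t,p^{b'}_t)^\theta,\qquad b,b'\in\mathcal B.$$

*Moreover, $K_0$ suitably timed snapshots of $n_c$ independent samples each suffice to estimate $b$ with expected $L^2$ error $Cn_c^{-\theta}$.*

By Theorem 3, a fixed number of aggregate assays can match these snapshots only if $\varepsilon\le\exp(-c\,n_c^{\theta d/(2s)})$. The first inequality also shows that the obstruction affects marginal reconstruction. The indistinguishable drifts of Theorem 3 have marginals that differ, at some time, by at least $cN^{-s/(d\theta)}$ in $W_2$.

## 4 Conclusion

For a textured initial population, one generic aggregate time series identifies smooth dynamics nonparametrically. The precision required depends on the dynamics. Flows are recovered at a polynomial rate, while for diffusions each assay resolves on the order of $\log^2(1/\varepsilon)$ parameters, however often it is read. Limitations are discussed in Appendix A.

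## REFERENCES

R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.

R. Adrian. Particle-imaging techniques for experimental fluid mechanics. *Annu. Rev. Fluid Mech.*, 23, 1991.

G. Alberti, S. Sanna, and M. Santacesaria. Inverse problems with a single random experiment. arXiv:2612.13517, 2026.

Anonymous. Generalized moment-informed flow matching for trajectory inference. Submitted to ICLR 2027, 2026.

D. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22, 1968.

H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

J. Cheng and M. Yamamoto. Identification of convection term in a parabolic equation with a single measurement. *Nonlinear Anal.*, 50, 2002.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

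V. Guan et al. Gradient-flow SDEs have unique transient population dynamics. arXiv:2505.21770, 2025.

Y. He, H. Zhao, and Y. Zhong. How much can one learn a partial differential equation from its solution? arXiv:2204.04602, 2022.

T. Helin, M. Lassas, and L. Oksanen. Inverse problem for the wave equation with a white noise source. *Comm. Math. Phys.*, 332, 2014.

A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich. Random sections of ellipsoids and the power of random information. *Trans. Amer. Math. Soc.*, 374, 2021.

H. Koch, A. Rüland, and M. Salo. On instability mechanisms for inverse problems. arXiv:2012.01855, 2020.

A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

H. Lavenant, S. Zhang, Y.-H. Kim, and G. Schiebinger. Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.*, 34, 2024.

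N. Nguyen and V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

T. Sauer, J. Yorke, and M. Casdagli. Embedology. *J. Stat. Phys.*, 65, 1991.

E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12, 2002.

A. van der Vaart and H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, 36, 2008.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Q. Wang and G. Jacobs. Inferring hidden dynamics from marginal observations along Liouville characteristics. arXiv:2608.06190, 2026.

C. Weinreb, S. Wolock, B. Tusi, M. Socolovsky, and A. Klein. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*, 115, 2018.

M. Wieck-Sosa and C. Shalizi. Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035, 2026.

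P. Yu and Q. Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.

## A Discussion

**Sampled initial populations.** For Lipschitz fields, synchronous coupling shows that replacing $p_0$ by an empirical measure $\hat p_0$ changes a moment by at most $C\|f\|_{C^{\gamma_0}}W_1(p_0,\hat p_0)^{\gamma_0}$. This error can be included in $\varepsilon$.

**Limitations.** The state space is a torus, and the diffusion coefficient is known and constant. The upper bounds concern random observation functions of finite smoothness, so they do not certify a prescribed assay such as a coordinate mean. They are asymptotic, and we make no claim that their constants are practical. The exponent and smoothness threshold in Theorem 1 are not optimised. When $N>\tau_\varepsilon^{-c_0}$, for instance when $\tau$ is fixed and $K$ and $1/\varepsilon$ tend to infinity, we do not know whether Theorem 3 is sharp. Finally, we bound the set of admissible dynamics and do not analyse the optimisation in GMI-FM.

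## B Related Work

**Identifiability from marginals.** Lavenant et al. (2024) and Guan et al. (2025) treat gradient drifts. Nguyen and Malysheva (2026) give a rank condition for general drifts. Yu and Li (2026) show that, for each smooth autonomous SDE on $\mathbb R^d$, the full marginal flow identifies drift and diffusion for a comeager set of initial densities. They allow an unknown diffusion matrix, which we do not. Our data are one number per time, and one initial density serves all drifts.

**Generic measurements.** Finitely many generic measurements identify finite-dimensional models (Sauer et al., 1991; Sontag, 2002; Wieck-Sosa and Shalizi, 2026). Alberti et al. (2026) obtain this from a single random experiment, and Wang and Jacobs (2026) study local identifiability of parameters from moments. Our classes are infinite-dimensional, and one fixed test function suffices. The combination of small-ball bounds and coverings in Appendix C comes from the embedding literature. Single designed or random inputs can also determine PDE coefficients (Cheng and Yamamoto, 2002; Helin et al., 2014), with an output that is resolved in space. Using texture to follow motion is the principle of speckle and particle velocimetry (Adrian, 1991).

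**Widths and instability.** He et al. (2022) show that parabolic trajectories lie close to spaces of dimension $O(\log^2(1/\varepsilon))$, and Koch et al. (2020) derive instability from such smoothing. Our lower bound uses this mechanism together with the antipodal argument of DeVore et al. (1989). Lemma 5 adapts the analysis of Gaussian information by Hinrichs et al. (2021). The main new step is to extract order $\log^2(1/\varepsilon)$ well-conditioned measurements of the drift from one nonlinear scalar output.

## C Identification of Flows

We use two elementary facts.

**(a)** Let $\psi_1,\dots,\psi_n$ be disjointly supported translates of a smooth bump rescaled to width $\delta$. A Gaussian field of order $\gamma$ can be written as $X_\perp+\sum_j\zeta_j\psi_j$, with $\zeta$ independent of $X_\perp$. Here $\zeta\sim\mathcal N(0,\Gamma^{-1})$, where $\Gamma$ is the $H^\gamma$ Gram matrix of the bumps. By Hadamard's inequality, the density of $\zeta$ is at most $\prod_j\|\psi_j\|_\gamma\le(C\delta^{d/2-\gamma})^n$.

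**(b)** For every real $n\times n$ matrix $\mathsf B$ and interval $I$,

$$\int_{I^n}|\det(\operatorname{diag}(y)+\mathsf B)|^{-1/2}dy\le(3|I|^{1/2})^n.$$

Indeed, the determinant is affine in $y_n$, with the preceding principal minor as its slope. The claim follows by induction from $\int_I|y+y_0|^{-1/2}dy\le3|I|^{1/2}$.

Fix $R,E<\infty$. Let $\mathcal E=\{\|W\|_\infty+\|f\|_{C^{\gamma_0}}\le E\}$, and write $\tilde a^v(t)=\int f(\Phi_t^v)e^W$ for the unnormalised curve.

**Lemma 1 (Small-ball bound).** *For all large $n$, all $\epsilon>0$, and all fixed $v,v'\in\mathcal V$ with $\|\Phi^v-\Phi^{v'}\|_\infty\ge1/n$,*

$$\mathbb P\big(\mathcal E,\ \|\tilde a^v-\tilde a^{v'}\|_\infty\le\epsilon\big)\le(C\epsilon\,n^{A_0-1})^{n/2}.$$

*Proof.* Write $\Phi,\Phi'$ for the flows. They are uniformly bi-Lipschitz in space, and their trajectories have uniformly bounded acceleration.

We first choose the times. For some $x_0$, the distance between the two trajectories rises from $1/(2n)$ to $1/n$. At some time $t_0$ during this rise, they are at least $1/(2n)$ apart and one has speed at least $1/(4n)$. By symmetry, assume it is $\Phi_t(x_0)$. For $t,u$ in an interval of length $c/n$ containing $t_0$,

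$$\operatorname{dist}(\Phi_tx_0,\Phi_ux_0)\ge\frac{|t-u|}{8n},\qquad\operatorname{dist}(\Phi_tx_0,\Phi'_ux_0)\ge\frac1{4n}.$$

Take equally spaced $t_1,\dots,t_n$ in this interval and a ball $U$ of radius $cn^{-3}$ about $x_0$. The sets $\Phi_{t_j}(U)$ are pairwise disjoint, and they are disjoint from every $\Phi'_{t_i}(U)$.

Next place $n$ disjoint balls $B(x_j,2\delta)$ in $U$, with $\delta=cn^{-4}$. Let $\chi_j$ be a bump supported in $B(x_j,2\delta)$ and equal to one on $B(x_j,\delta)$. Let $\psi_j\ge0$ be a bump of height one and width $c\delta$ supported in $\Phi_{t_j}(B(x_j,\delta))$. By (a), write

$$W=W_\perp+\sum_j\eta_j\chi_j,\qquad f=f_\perp+\sum_j\zeta_j\psi_j.$$

The vector $(\tilde a^v(t_i)-\tilde a^{v'}(t_i))_{i\le n}$ equals $\mathsf A\zeta$ plus a function of $(W,f_\perp)$, where

$$\mathsf A_{ij}=\int(\psi_j\circ\Phi_{t_i}-\psi_j\circ\Phi'_{t_i})\,e^W.$$

Given $(W,f_\perp)$, this vector lies in $[-\epsilon,\epsilon]^n$ with probability at most

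$$\min\Big\{1,\frac{(C\epsilon\delta^{-\beta})^n}{|\det\mathsf A|}\Big\}\le(C\epsilon\delta^{-\beta})^{n/2}|\det\mathsf A|^{-1/2}. \tag{5}$$

Among the functions $\psi_j\circ\Phi_{t_i}$ and $\psi_j\circ\Phi'_{t_i}$, only the diagonal ones $\psi_j\circ\Phi_{t_j}$ meet $U$, and these are supported where $\chi_j=1$. Therefore $\mathsf A=\operatorname{diag}(y)+\mathsf B$, where $\mathsf B$ depends only on $W_\perp$ and

$$y_j=e^{\eta_j}\int\psi_j\circ\Phi_{t_j}\,e^{W_\perp}.$$

On $\mathcal E$, we have $y\in[c\delta^d,C\delta^d]^n$. On this box, (a) bounds the conditional density of $y$ given $W_\perp$ by $(C\delta^{-r-d})^n$. Hence (b) gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}|\det\mathsf A|^{-1/2}\big]\le(C\delta^{-r-d/2})^n,$$

and the same bound holds with $\mathcal E$ replaced by $\{\|W\|_\infty\le E\}$, which is all we used. Integrating (5) over the latter event gives $(C\epsilon\delta^{-\beta-2r-d})^{n/2}$. □

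*Proof of Theorem 1.* On $\mathcal E$, Gronwall's inequality gives

$$\|\Phi^v-\Phi^u\|_\infty\le C\|v-u\|_\infty,\qquad\|\tilde a^v-\tilde a^u\|_\infty\le C\|v-u\|_\infty^{\gamma_0}.$$

The class $\mathcal V$ has a uniform $\delta$-net of log-cardinality at most $C\delta^{-(d+1)/s}$ (Kolmogorov and Tikhomirov, 1959). At $\delta=cn^{-A_0/\gamma_0}$, this is $o(n)$.

Apply Lemma 1 with $\epsilon=3n^{-A_0}$ to all pairs in this net whose flows are at least $1/n$ apart. The total failure probability $e^{o(n)}(C/n)^{n/2}$ is summable. By the Borel–Cantelli lemma and approximation by the net, almost surely on $\mathcal E$, for all large $n$ and all $v,v'\in\mathcal V$,

$$\|\Phi^v-\Phi^{v'}\|_\infty\ge2/n\quad\Longrightarrow\quad\|\tilde a^v-\tilde a^{v'}\|_\infty\ge n^{-A_0}.$$

Thus $\|\Phi^v-\Phi^{v'}\|_\infty\le C\|a^v-a^{v'}\|_\infty^{1/A_0}$ with a random finite $C$. The moment curves are uniformly $\gamma_0$-Hölder in time, which gives (3). Finally, let $E$ and $R$ run through the integers. □

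## D The Fokker–Planck Semigroup

Fix $s_1>d/2$. Multiplication by a complex field $b\in H^{s_1}$ has norm at most $C\|b\|_{s_1}$ on $H^\gamma$ for $|\gamma|\le s_1$. On the sector $\{0<|z|<2,\ |\arg z|<\pi/4\}$, we have $\|e^{z\Delta}\|_{\gamma\to\gamma+a}\le C|z|^{-a/2}$ for $a\ge0$. Iterating

$$S_b(z)=e^{z\Delta}-\int_0^ze^{(z-u)\Delta}\,\nabla\!\cdot\big(b\,S_b(u)\,\cdot\,\big)\,du \tag{6}$$

gives a series whose $j$th term has norm at most $(C\|b\|_{s_1}|z|^{1/2})^j/\Gamma(1+j/2)$ on $H^\gamma$. Hence $S_b(z)$ is holomorphic in $(b,z)$. Uniqueness in (6) gives the semigroup property, and shows that $p_t^b=S_b(t)p_0$ for real $b$.

Suppose that $\|b\|_{s_1}|z|^{1/2}$ is bounded. Then (6) yields

$$\|S_b(z)-e^{z\Delta}\|_{\gamma\to\gamma+a}\le C\|b\|_{s_1}|z|^{(1-a)/2},\qquad-1\le a<1,\quad|\gamma|\le s_1. \tag{7}$$

Combining this with the bounds for the heat semigroup gives

$$\|I-S_b(h)\|_{\gamma\to\gamma-a}\le Ch^{a/2},\qquad 0\le a\le1,\quad 0<h\le1. \tag{8}$$

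Splitting $z$ into finitely many equal parts also gives

$$\|S_b(z)\|_{\gamma\to\gamma'}\le C|z|^{-(\gamma'-\gamma)/2},\qquad-s_1\le\gamma\le\gamma'\le s_1. \tag{9}$$

By local boundedness, $S_b(z)$ is holomorphic between these spaces as well. Probability measures lie in $H^{-s_1}$, so moment curves of bounded functions are holomorphic on the sector.

## E The Upper Bound for Diffusions

Put $\alpha=r+\beta$ and fix an integer $M\ge\alpha+3$. Choose $s_1,s_2$ with $\max\{r,\beta\}<s_1<s_2<s-d/2$.

### E.1 Filtering the moment curve

With $\mathsf T_j$ denoting the Chebyshev polynomials, define for $1\le j\le n$

$$P_j(z)=\int_z^1(1-y)^{M-1}\mathsf T_{3j}(2y-1)\,dy=(1-z)^MQ_j(z).$$

Here $\deg Q_j\le3n$ and $|Q_j|\le1$ on $[0,1]$. The Chebyshev recurrence shows that the coefficients $c_{j\ell}$ of $P_j$ satisfy $\sum_\ell|c_{j\ell}|\le C_1^n$ for some $C_1>1$. Set

$$g_j(x)=\frac d{dx}P_j(e^{-x})=e^{-x}(1-e^{-x})^{M-1}\mathsf T_{3j}(2e^{-x}-1).$$

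Then

$$|g_j(x)|\le e^{-x}\min(1,x)^{M-1},\qquad|g_j'(x)|\le Cn^2e^{-x}\min(1,x)^{M-2}. \tag{10}$$

We use $J$ time steps $h\in\{h_0,h_0/q,\dots,h_0/q^{J-1}\}\subset[h_0^2,h_0]$, with $q$ chosen below. For $\omega=(h,j)$, define

$$G_\omega(b)=h^{-(\alpha+1)/2}\Lambda^{-\beta}P_j(S_b(h))\,p_0,\qquad u_\omega(\lambda)=h^{1/2}(h\lambda)^{-\alpha/2}g_j(h\lambda).$$

Writing $f_i=\Lambda^{-\beta}\xi_i$, we obtain

$$\langle\xi_i,G_\omega(b)\rangle=h^{-(\alpha+1)/2}\sum_{\ell=0}^{3n+M}c_{j\ell}\,a_i^b(\ell h). \tag{11}$$

The term $\ell=0$ is known, so (11) can be computed from the observations.

**Lemma 2 (Well-conditioned filters).** *For a sufficiently large constant $q$, the Gram matrix of $(u_\omega)$ in $L^2(0,\infty)$ has eigenvalues in $[c,C]$, uniformly in $n,J,h_0$.*

*Proof.* For $y\in\mathbb R^n$, let $U_y(x)=x^{-\alpha/2}\sum_jy_jg_j(x)$. Substituting $e^{-x}=\cos^2(\vartheta/2)$ gives

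$$\int_0^\infty x^aU_y^2\,dx=\int_0^\pi x^{a-\alpha}e^{-3x/2}(1-e^{-x})^{2M-3/2}\Big(\sum_jy_j\cos3j\vartheta\Big)^2d\vartheta.$$

For $a\in\{-1,0,1\}$, the weight is bounded above, and it is bounded below on $[\pi/3,2\pi/3]$. The functions $\cos3j\vartheta$ are orthogonal on this interval and on $[0,\pi]$. All three integrals are therefore comparable to $|y|^2$.

The case $a=0$ controls the diagonal blocks. For $h'<h$, Cauchy–Schwarz with the cases $a=\pm1$ gives

$$\Big|\int(hh')^{1/2}U_y(h\lambda)U_{y'}(h'\lambda)\,d\lambda\Big|\le C(h'/h)^{1/2}|y||y'|.$$

The off-diagonal blocks thus have total norm at most $C/(\sqrt q-1)$. □

### E.2 The linearised measurements

Let $D_\omega$ be the derivative of $G_\omega$ at $b=0$. With $A,\kappa$ from (2), fix $\eta>0$ such that $(5+d+2A+4M)\eta<\kappa$. Put $L=h_0^{-\eta}$, and let $(w_a)$ be the orthonormal sine and cosine basis of $E_L$.

**Lemma 3 (Nearly independent projections).** *If $h_0$ is small and $nJ\le L$, the $L^2$ Gram matrix of $(D_\omega w_a)_{\omega,a}$ has eigenvalues in $[c,C]$.*

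*Proof.* Put $\phi(\lambda)=P_j(e^{-h\lambda})$. For $w=\mathbf v e^{il\cdot x}$ with $|\mathbf v|=1$, the first-order term of (6) gives

$$\widehat{D_\omega w}(k)=h^{-(\alpha+1)/2}\langle k\rangle^{-\beta}\,\phi\big[|k|^2,|k-l|^2\big]\;i(k\cdot\mathbf v)\,\hat p_0(k-l), \tag{12}$$

where the bracket is a divided difference. Replacing it by $\phi'(|k|^2)$ defines an operator $\tilde D_\omega$ with

$$\widehat{\tilde D_\omega w}(k)=u_\omega(|k|^2)\,|k|^r\,\widehat{\nabla\!\cdot(wp_0)}(k).$$

We first bound the replacement error, which vanishes for $l=0$. By (10), $|\phi''(\lambda)|\le Cn^2h^2(h\lambda)^\gamma$ for each fixed real $\gamma\le M-2$.

If $|k|\ge2|l|$, the two nodes are comparable and differ by at most $3|k||l|$. Taking $2\gamma=\alpha-5/2$ bounds the error in (12) by

$$Cn^2|l|\,h^{1/4}\,|k-l|^{r-1/2}|\hat p_0(k-l)|.$$

If $|k|<2|l|$, taking $\gamma=M-2$ bounds it by $Cn^2|l|^{2M}h^{M-(\alpha+1)/2}|\hat p_0(k-l)|$. Since $p_0\in L^2\cap H^{r-1/2}$,

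$$\|(D_\omega-\tilde D_\omega)w_a\|_0\le Cn^2L^{2M}h_0^{1/4}. \tag{13}$$

Next let $F=u_\omega u_{\omega'}$. By (10),

$$\lambda|F'(\lambda)|\le Cn^4(hh')^{1/2}e^{-(h+h')\lambda/2},$$

so $\int_0^\infty|F'|\lambda^{1-\kappa}d\lambda\le Cn^4h_0^\kappa$. Inequality (2) holds trivially for $0<\lambda<1$. Polarising it and summing by parts gives

$$\Big|\langle\tilde D_\omega w_a,\tilde D_{\omega'}w_{a'}\rangle-\mathcal Q(w_a,w_{a'})\int_0^\infty u_\omega u_{\omega'}\Big|\le Cn^4L^{2A}h_0^\kappa. \tag{14}$$

The main term is a Kronecker product with eigenvalues in $[c,C]$, by Lemma 2 and Definition 1. By (13) and (14), the required Gram matrix differs from it entrywise by at most $Cn^4L^{2A+4M}h_0^\kappa$. It has at most $CnJL^d$ rows. Our choice of $\eta$ makes the difference tend to zero in operator norm as $h_0\to0$. □

### E.3 The nonlinear remainder

Set $\zeta=\frac1{10}\min\{r,\eta,\eta(s_2-s_1)\}$ and

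$$\mathcal R_\omega(b)=G_\omega(b)-G_\omega(0)-D_\omega\Pi_Lb.$$

**Lemma 4 (Uniform linearisation).** *If $h_0$ is small and $n\le h_0^{-\zeta}$, then*

$$\|\mathcal R_\omega(b)-\mathcal R_\omega(b')\|_0\le Ch_0^{2\zeta}\|b-b'\|_{s_2},\qquad b,b'\in\mathcal B. \tag{15}$$

*Moreover, for each $i$ and $\omega$,*

$$\mathbb P\Big(\sup_{b\in\mathcal B}|\langle\xi_i,\mathcal R_\omega(b)\rangle|>h_0^\zeta\Big)\le2\exp(-ch_0^{-2\zeta}).$$

*Proof.* Put $\rho=r-2\zeta$. We bound $G_\omega$ on the large complex ball $\|b\|_{s_1}\le cn^{-2}h^{-1/2}$.

On $H^\rho$, the operator $e^{h\Delta}$ is self-adjoint with spectrum in $[0,1]$. By (7), $S_b(h)$ is within $n^{-2}/2$ of it. The resolvent of $S_b(h)$ thus has norm at most $2n^2$ on and outside the curve at distance $n^{-2}$ from $[0,1]$. Markov's polynomial inequality gives $|Q_j^{(\ell)}|\le(18n^2)^\ell$ on $[0,1]$, so $|Q_j|\le e^{18}$ on this curve. The Cauchy integral then gives

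$$\|Q_j(S_b(h))\|_{\rho\to\rho}\le Cn^2.$$

Applying (8) $M$ times with $a=(\rho+\beta)/M$ gives

$$\|(I-S_b(h))^M\|_{\rho\to-\beta}\le Ch^{(\rho+\beta)/2}.$$

Hence $\|G_\omega(b)\|_0\le Cn^2h^{-1/2-\zeta}$ throughout the ball.

For small $h_0$, the ball of half the radius contains $\mathcal B$. There, Cauchy's estimates bound the first derivative of $G_\omega:H^{s_1}\to L^2$ by $Cn^4h^{-\zeta}$ and the second by $Cn^6h^{1/2-\zeta}$. Since $h\ge h_0^2$, the Lipschitz constant in (15) is at most

$$Cn^6h_0^{-2\zeta}\big(h_0^{1/2}+L^{s_1-s_2}\big)\le Ch_0^{2\zeta}.$$

By (15), the increments of the centred Gaussian process $\langle\xi_i,\mathcal R_\omega(b)\rangle$ are dominated in variance by those of $Ch_0^{2\zeta}\langle\xi',\Lambda^{s_2}b\rangle$, where $\xi'$ is vector white noise. The Sudakov–Fernique inequality bounds its expected supremum by

$$Ch_0^{2\zeta}\Big(\sum_l\langle l\rangle^{2(s_2-s)}\Big)^{1/2}\le Ch_0^{2\zeta}.$$

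Its variance is at most $Ch_0^{4\zeta}$, because $\mathcal R_\omega(0)=0$. The Borell–TIS inequality now gives the tail bound (Adler and Taylor, 2007). □

### E.4 Recovery from Gaussian measurements

**Lemma 5 (Correlated Gaussian measurements).** *Let $Z:E_L\to\mathbb R^\nu$ be a centred Gaussian matrix whose entries have joint covariance between $cI$ and $CI$. Suppose $L^d\ge\nu$. With probability at least $1-Ce^{-\nu}$, every $w\in H^s$ satisfies*

$$\|w\|_0\le C\nu^{-1/2}|Z\Pi_Lw|+C\nu^{-s/d}\|w\|_s. \tag{16}$$

*Proof.* For unit vectors $y,w$, the variance of $y^\top Zw$ lies in $[c,C]$. This has two consequences. First, on a fixed subspace of dimension at most $\nu'$, where $\nu'\ge\nu$, we have $\|Z\|\le C_2\sqrt{\nu'}$ except with probability $e^{-\nu'}$. This follows from a union bound over $1/4$-nets (Vershynin, 2018). Second, bounding the density of $Zw$ gives $\mathbb P(|Zw|\le\delta\sqrt\nu)\le(C\delta)^\nu$ for each unit $w$.

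Fix $\delta$ so that the last bound is at most $e^{-2\nu}$, and set $L_1=c_1\nu^{1/d}$. If $L_1<1$, (16) is trivial. Otherwise, for small $c_1$, we have $\dim E_{2^iL_1}\le2^{id}\nu$ for all $i\ge0$, and the unit sphere of $E_{L_1}$ has a $\delta/(2C_2)$-net with at most $e^\nu$ points. Except with probability $2e^{-\nu}$, therefore,

$$|Zw|\ge\tfrac12\delta\sqrt\nu\,\|w\|_0,\qquad w\in E_{L_1}. \tag{17}$$

Applying the norm bound to dyadic frequency blocks gives, except with probability $Ce^{-\nu}$,

$$|Z(\Pi_L-\Pi_{L_1})w|\le C\sqrt\nu\sum_{i\ge1}2^{id/2}(2^iL_1)^{-s}\|w\|_s\le C\sqrt\nu\,L_1^{-s}\|w\|_s. \tag{18}$$

Combine (17) and (18) with $\|w-\Pi_{L_1}w\|_0\le L_1^{-s}\|w\|_s$. □

### E.5 Proofs of Theorem 2 and its consequences

*Proof of Theorem 2.* The claim is trivial for bounded $N$. We may therefore assume that $N$ is large, and hence that $\tau_\varepsilon$ is small. Set $K_0=M+3$ and $h_0^2=\max\{\tau,\varepsilon^{1/(\alpha+1)}\}$, so that $\log(1/h_0)\asymp\log(1/\tau_\varepsilon)$. Choose

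$$n=\Big\lfloor\min\Big\{\frac{\log(1/\varepsilon)}{4\log C_1},\frac K{K_0}\Big\}\Big\rfloor,\qquad J=\Big\lfloor\min\Big\{1+\log_q\frac1{h_0},\frac K{K_0n}\Big\}\Big\rfloor.$$

Then $\nu:=mnJ\asymp N$. For small $c_0$, the hypothesis on $N$ gives $\nu\le h_0^{-\zeta d/s}$. Since $s>d$, the size conditions of Lemmas 3–5 hold. The schedule

$$\mathcal T=\{\ell h_0q^{-i}:\ 1\le\ell\le3n+M,\ 0\le i<J\}$$

lies in $[\tau,1)$ and has at most $K$ elements.

Define $(Zw)_{i,\omega}=\langle\xi_i,D_\omega w\rangle$. Its covariance consists of $m$ diagonal copies of the Gram matrix in Lemma 3, so Lemma 5 applies. By Lemma 4, all $\nu$ remainders are uniformly at most $h_0^\zeta$, except with probability $Ce^{-c\nu}$. We work on the intersection of these events.

Suppose that the moments of $b$ and $b'$ agree to within $\varepsilon$ on $\mathcal T$. By (11),

$$|\langle\xi_i,G_\omega(b)-G_\omega(b')\rangle|\le h_0^{-(\alpha+1)}C_1^n\varepsilon\le\varepsilon^{1/4}\le h_0^\zeta.$$

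Each coordinate of $Z\Pi_L(b-b')$ is therefore at most $3h_0^\zeta\le3\nu^{-s/d}$ in absolute value. Inequality (16) gives $\|b-b'\|_0\le CN^{-s/d}$, and (1) bounds $\mathrm{Amb}$.

For the estimator, insert the measured moments into (11) and subtract $\langle\xi_i,G_\omega(0)\rangle$. The resulting vector $y$ equals $Z\Pi_Lb$ up to $2h_0^\zeta$ in each coordinate. By (17) and (18),

$$\hat b=\arg\min_{w\in E_{L_1}}|Zw-y|$$

satisfies $\|\hat b-b\|_0\le CN^{-s/d}$. The matrix $Z$ is explicit by (12), so no trajectories are simulated. □

*Proof of Corollary 1.* By Appendix D, the two curves agree on all of $[0,1]$. Fix $R,\delta>0$, and apply Theorem 2 with $m=1$, $\tau=0$ and $K=\infty$. For small $\varepsilon$, the probability that two drifts in $\mathcal B$ at $L^2$ distance at least $\delta$ share a curve is at most $Ce^{-c\log^2(1/\varepsilon)}$. It is therefore zero. Take a countable union over $R$ and $\delta$. □

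*Proof of Proposition 2.* Take $n=J=1$. Lemma 3 and (15) give, for every small $h_0$,

$$\|b-b'\|_0\le Ch_0^{-(\alpha+1)/2}\max_{1\le\ell\le K_0}\|p^b_{\ell h_0}-p^{b'}_{\ell h_0}\|_{-\beta}+Ch_0^\zeta.$$

The embedding $H^\beta\subset C^{\gamma_0}$ gives $\|p-p'\|_{-\beta}\le CW_2(p,p')^{\gamma_0}$. Optimising $h_0$ proves the first claim. Since $\beta>d/2$, an empirical measure has expected $H^{-\beta}$ error at most $Cn_c^{-1/2}$. The second claim follows by taking a minimum-distance estimator over $\mathcal B$, with $h_0$ a small negative power of $n_c$. □

## F The Lower Bound for Diffusions

We prove Theorem 3, using Appendix D with $s_1=s$.

**Compressing the observations.** We construct at most $CN$ continuous real functions on $\mathcal B$ whose equality forces the observed moments to agree to within $\varepsilon$. If the minimum in (4) equals $K$, use the observations themselves.

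Otherwise, Girsanov's theorem and Pinsker's inequality give $\|p^b_t-p_t^{b'}\|_{\rm TV}\le C\sqrt t$. Hence all moments agree to within $\varepsilon$ for $t\le c\varepsilon^4$. Consider the points $t_j=(3/4)^j$, $j\ge0$, that are at least $\max\{\tau,c\varepsilon^4\}$. There are at most $C\log(1/\tau_\varepsilon)$ of them, and the intervals $[t_{j+1},t_j]$ cover the remaining times.

By (9), $|a_i^b(z)|\le C\varepsilon^{-1-2s}$ on the disc $|z-t_j|\le t_j/2$. If the first $n$ Taylor coefficients of $a_i^b$ and $a_i^{b'}$ agree at $t_j$, the Schwarz lemma gives

$$|a_i^b-a_i^{b'}|\le C2^{-n}\varepsilon^{-1-2s}\quad\text{on }[t_{j+1},t_j].$$

This is at most $\varepsilon$ for $n=\lceil C\log(1/\varepsilon)\rceil$. These coefficients are the required functions.

**Fixing the terminal snapshot.** Assume $d\ge2$. By Appendix D, $p_1^b$ and $\partial_tp_t^b|_{t=1}$ are smooth $H^s$-valued functions of $b$. The equation

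$$\Delta p_1^b=\partial_tp_t^b|_{t=1}+\nabla\!\cdot(bp_1^b)$$

shows that $F(b)=p_1^b-p_1^0$ is smooth from $H^s$ into the mean-zero subspace $H_0^{s+1}$. Its derivative at zero is

$$F'(0)w=-\int_0^1e^{(1-t)\Delta}\nabla\!\cdot(wp_t^0)\,dt.$$

The part $t\le1/2$ maps $H^s$ boundedly into $H^{s+2}$. On $t\ge1/2$, replacing $p_t^0$ by $p_1^0$ also produces an error bounded into $H^{s+2}$, because $(1-t)^{-3/2}(1-t)$ is integrable. Integrating the remaining term yields

$$F'(0)w=\Delta^{-1}\nabla\!\cdot(p_1^0w)+\mathcal Kw,$$

with $\mathcal K:H^s\to H_0^{s+1}$ compact.

The density $p_1^0$ is smooth and positive. By elliptic regularity, the first term is an isomorphism from the gradient fields in $H^s$ onto $H_0^{s+1}$. The restriction of $F'(0)$ to gradient fields is therefore Fredholm. Let $\mathsf P$ be the finite-rank orthogonal projection onto the complement of its range.

Apply the implicit function theorem on a complement of its kernel. We obtain $\delta_0>0$ and a continuous map $\Psi$, from divergence-free fields with $\|u\|_s\le\delta_0$ to gradient fields, such that

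$$b_u=u+\Psi(u)\in\mathcal B,\qquad(I-\mathsf P)F(b_u)=0.$$

On this family, $\mathsf PF(b_u)$ determines the terminal snapshot. Neither $\delta_0$ nor $\mathsf P$ depends on the observations.

**The antipodal pair.** Add the coordinates of $\mathsf PF$ to the functions constructed above, giving $\nu\le CN$ functions in all. Since $d\ge2$, there is a $(\nu+1)$-dimensional space of divergence-free trigonometric fields with frequencies at most $CN^{1/d}$. By the Borsuk–Ulam theorem, some $u$ in this space with $\|u\|_s=\delta_0$ gives the same $\nu$ values at $b_u$ and $b_{-u}$.

These two drifts have the same terminal snapshot, and their moments agree to within $\varepsilon$ on $\mathcal T$. Gradient and divergence-free fields are orthogonal, so

$$\|b_u-b_{-u}\|_0\ge2\|u\|_0\ge cN^{-s/d}.$$

The lower bound in (1) completes the proof for $d\ge2$. For $d=1$, omit the terminal constraint and take $b_u=u$ with arbitrary trigonometric $u$. □

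## G Roughness of Gaussian-Process Densities

*Proof of Proposition 1.* For a vector field $u$, define the seminorm

$$[u]_\lambda^2=\lambda^{-1}\sum_{|k|^2\le\lambda}|k|^{2r}|k\cdot\hat u(k)|^2.$$

It satisfies

$$[u]_\lambda\le\lambda^{(r-\rho)/2}\|u\|_\rho,\qquad0\le\rho\le r+1. \tag{19}$$

We first treat $W$ itself. Consider

$$X=\sum_{|k|^2\le\lambda}|k|^{2r}k_ik_j\,\hat W(k-l)\overline{\hat W(k-l')}.$$

Comparison with an integral gives

$$\mathbb EX=\delta_{ll'}\big(c_d\delta_{ij}\lambda+O(\langle l\rangle^C\lambda^{1/2})\big),\qquad c_d>0.$$

By Isserlis' formula, the summand indexed by $k$ is correlated only with those indexed by $k$ and $l+l'-k$. Hence

$$\operatorname{Var}X\le C\langle l\rangle^C\langle l'\rangle^C\sum_{|k|^2\le\lambda}\langle k\rangle^{4-2d}\le C\langle l\rangle^C\langle l'\rangle^C\lambda^{3/2}.$$

Every $L^p$ norm of a centred Gaussian quadratic form is at most $C_p$ times its $L^2$ norm. Markov's inequality and the Borel–Cantelli lemma, applied over $l,l'$ and integer $\lambda$, therefore give

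$$|X-c_d\delta_{ll'}\delta_{ij}\lambda|\le C\langle l\rangle^{C'}\langle l'\rangle^{C'}\lambda^{7/8}$$

almost surely, with $C$ random. Rounding extends this to all $\lambda\ge1$. Summing against the Fourier coefficients of a smooth vector field $a$, we obtain, for a sufficiently large integer $A\ge r+d+1$,

$$\big|[aW]_\lambda^2-c_d\|a\|_0^2\big|\le C\lambda^{-1/8}\|a\|_A^2. \tag{20}$$

We now pass to $e^W$. Set $\eta=1/(32A)$, $L=\lambda^\eta$ and $\rho=r-\eta r/2$. Let $V$ be a smooth Fourier cut-off of $W$ at frequency $L$, and let $U=W-V$. Since $W\in C^{\rho'}$ for a non-integer $\rho'\in(\rho,r)$,

$$\|U\|_\infty\le CL^{-r/2},\qquad\|U\|_\rho+\|e^V\|_{C^{\rho'}}\le C,\qquad\|V\|_{C^j}\le C_jL^j.$$

Normalise $\|w\|_A=1$ and put $a=we^V$. Then

$$we^W=aW+a(1-V)+a(e^U-1-U),$$

and $\|a\|_A+\|a(1-V)\|_A\le CL^A$. The tame product and composition estimates (Bahouri et al., 2011) give

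$$\|e^U-1-U\|_\rho\le C\|U\|_\infty\|U\|_\rho\le CL^{-r/2}.$$

By (19), the second and third terms have seminorms at most $C\lambda^{-1/2}L^A$ and $C\lambda^{-\eta r/4}$. By (20),

$$[aW]_\lambda^2=c_d\|we^W\|_0^2+O\big(L^{-r/2}+\lambda^{-1/8}L^{2A}\big).$$

Every error is a negative power of $\lambda$. After normalising $e^W$, this proves (2) with $\mathcal Q(w)=c_d\int|w|^2p_0^2$. This form is comparable to $\|w\|_0^2$ because $p_0$ is continuous and positive. □
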